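# Collaborative Linear Bandits without Messages: The Minimax Price of Anonymous Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who play one common action per round, receive rewards with different linear parameters, and want to maximize the average reward. Every agent makes a proposal, and a uniformly random proposal is played. Existing algorithms for this problem exchange messages over a network. We determine the minimax regret, up to logarithmic factors, when no message is sent and nobody is told whose proposal was played. For $d$ arms and $T$ rounds it is
$$\sqrt{dT/N}+\sqrt{d\min\{T,\;N^2+dN\}}.$$
For the worst action set in $\mathbb R^d$ and $T\ge\max\{dN,d^2/N\}$, the first term becomes $d\sqrt{T/N}$. The centralized rate is therefore attainable without a network, at an additive price of $N\sqrt d+d\sqrt N$. On $d$ arms, however, no protocol improves on the single-agent rate before round $N^2$. If the selected agent is privately notified, the term $N^2$ disappears. The lower bound rests on a new inequality for adaptive noisy counting queries, which we prove by Gaussian interpolation and by forward and reverse hypercontractivity.

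## I. Introduction

In a stochastic linear bandit, a learner repeatedly chooses a vector and receives a noisy reward whose mean is linear in that vector. When $N$ learners pool their observations, the regret per learner can fall by a factor of $\sqrt N$. A basic question about multi-agent bandits is how much communication this gain requires.

Moradipari, Ghavamzadeh and Alizadeh [1] ask this question in a setting where communication looks indispensable. Their agents have different parameters and must optimize the average, which no agent can learn from its own rewards. All agents play the proposal of one randomly selected agent. The coordinator who makes the selection only relays the action. The algorithm of [1] runs a consensus procedure after every action, and its stated regret bound deteriorates as the spectral gap of the network closes.

In this work, we remove the network. As an example, consider a chain of stores that runs one promotion each day, drawn at random from the stores' unsigned suggestions. Each store sees the promotion and its own sales. The past promotions are then the only evidence about the other stores. This evidence is weak, because each promotion comes from an unknown store. It is also costly, because a suggestion made as a signal may actually be played.

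Our contributions are the following. We give an algorithm without messages that attains the centralized rate plus $N\sqrt d+d\sqrt N$, up to logarithmic factors. Our main result is a matching lower bound against all protocols, including those with shared randomness and arbitrary adaptive coding. On $d$ arms, it shows that collaboration yields at most a polylogarithmic gain during the first $N^2$ rounds, although by then each agent has been selected about $N$ times. We also determine the minimax regret when the selected agent knows that it was selected, which isolates the cost of anonymity. Finally, the same method gives a nearly tight bound for estimating the mean of a finite population from anonymous answers.

### A. Related work

**Linear Bandits.** The single-agent minimax regret is $\tilde\Theta(\sqrt{dT})$ for $d$ arms and $\tilde\Theta(d\sqrt T)$ for the worst action set in $\mathbb R^d$ [2], [3]. Our algorithm follows the standard scheme of phased elimination with optimal designs [2, Ch. 22].

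**Multi-agent Bandits.** Shahrampour et al. [4] study finitely many arms with heterogeneous rewards and a common action chosen by majority vote. Gossip algorithms are analyzed for identical rewards in [5] and for heterogeneous rewards in [6]. Qiu et al. [7] determine the dependence on the spectral gap for adversarial losses, and Lau et al. [8] study linear bandits with one bit of feedback per batch. All of these works use explicit messages. Signaling through actions is known from collision models [9], where players can take turns on the channel. We borrow this idea, but our agents cannot choose whose action is seen.

**Distributed Estimation.** Shamir [10] and Braverman et al. [11] bound the communication needed to find one biased coordinate. Our bound for short horizons adapts their problem, and Lemma 5.4 is a form of the cut-and-paste argument in [11]. That argument needs the inputs to remain independent given the transcript. This holds when senders are identified and fails for anonymous proposals. Revealing the senders restores independence, but then the argument covers only about $dN$ rounds.

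**Anonymous Sampling.** A quadratic threshold also appears in Blanc's theorem that subsampling prevents overfitting [12], and in lower bounds for noisy rumor spreading [13]. The former controls the discrepancy between a sample and the distribution it came from. We need a different statement: the sample's own mean stays hard to locate, in most coordinates, at precisions far below $N^{-1/2}$. To our knowledge, neither this statement nor Lemma 5.2 was known.

**Notation.** We assume $T\ge d\ge2$ and set $L=\lceil C_0\log(dNT)\rceil$ for a sufficiently large absolute constant $C_0$. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. We often use that $e^{-cL}$ times a fixed polynomial in $d,N,T,L$ is arbitrarily small when $C_0$ is large. The notation $\tilde\Theta$ hides powers of $L$. The $d$-armed action set is $\mathcal B_d=\{e_1,\dots,e_d\}$.

## II. Problem Setting

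**Local and Global Objectives.** There are $N$ agents and a compact action set $\mathcal D\subset\mathbb R^d$. In round $t$, all agents play the same action $x_t$, and agent $i$ privately observes
$$r_t^i=\langle x_t,\theta^i\rangle+\xi_t^i .$$
The parameters $\theta^i$ are unknown. With $\mu=\frac1N\sum_i\theta^i$, the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D}\langle x,\mu\rangle-\langle x_t,\mu\rangle\Big).$$

**Selection Rule.** The agents know $N,T,\mathcal D$ and their own indices. They agree on a protocol in advance and may share randomness. In each round, each agent proposes an action based on the past actions and its own past rewards. The action $x_t$ is the proposal of an independently and uniformly selected agent. There are no messages. We treat two versions.

- In the *blind* model, nobody is told who was selected.
- In the *acknowledged* model, the selected agent is privately told.

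The first corresponds to the description in the abstract of [1]. The second corresponds to its pseudo-code, where the coordinator calls on one agent. Define
$$T_0=\begin{cases}N^2+dN&\text{in the blind model,}\\ dN&\text{in the acknowledged model.}\end{cases}$$

**Assumption 1.** Given the past and $x_t$, the variables $\xi_t^1,\dots,\xi_t^N$ are independent, centered and $1$-sub-Gaussian.

**Assumption 2.** $|\langle x,\theta^i\rangle|\le1$ for all $x\in\mathcal D$ and all $i$.

We write $R^*(\mathcal D)$ for the infimum over protocols of the supremum of $\mathbb E R(T)$ over instances satisfying these assumptions.

## III. Algorithm Description

Our algorithm, Poll–Census Elimination, works in episodes. Each episode has an exploration phase and a signaling phase. Both phases use only actions that have not been eliminated, so signaling becomes cheaper as learning proceeds.

We may assume that $\mathcal D$ spans $\mathbb R^d$. It then lies in the unit ball of the norm $x\mapsto\sup_\theta\langle x,\theta\rangle$, where $\theta$ ranges over the vectors allowed by Assumption 2. Let $\mathcal D_1$ be a maximal $1/T$-separated subset of $\mathcal D$ in this norm. Then $|\mathcal D_1|\le(3T)^d$, and restricting to $\mathcal D_1$ adds at most $1$ to the regret.

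Episode $s$ has an active set $\mathcal D_s$ and a target accuracy $\varepsilon_s=2^{-s}$. Write $k=|\mathcal D_s|$, $b=\log_2k$ and $d'=\dim\operatorname{span}\mathcal D_s$. When $k\ge2$, we have $1\le b\le Ld$ and $d'\le\min\{d,k\}$.

**Exploration Phase.** The agents unanimously propose the actions $a_1,\dots,a_n$ of the following lemma, which is the standard exchange bound for optimal designs [14]. Agent $i$ clips its rewards to $[-2\sqrt L,2\sqrt L]$, obtaining $\tilde r^i_1,\dots,\tilde r^i_n$.

**Lemma 3.1.** *For $n\ge2d$, there are $a_1,\dots,a_n\in\mathcal D_s$ and linear functions $\alpha_l$ such that every $x\in\mathcal D_s$ satisfies $x=\sum_l\alpha_l(x)a_l$ and $\sum_l\alpha_l(x)^2\le2d/n$.*

*Proof.* Work in the span of $\mathcal D_s$, and choose the $a_l$ to maximize $\det\Sigma$, where $\Sigma=\sum_la_la_l^\top$. Put $\alpha_l(x)=x^\top\Sigma^{-1}a_l$ and $v(x)=x^\top\Sigma^{-1}x=\sum_l\alpha_l(x)^2$. Replacing $a_l$ by $x$ multiplies the determinant by $(1+v(x))(1-v(a_l))+\alpha_l(x)^2$, which is at most $1$. Summing over $l$ and using $\sum_lv(a_l)=d'$ gives $v(x)\le d'/(n-d'+1)$. ∎

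**Signaling Phase.** The agents now produce public estimates $\hat r_s(x)$ of $\langle x,\mu\rangle$ in one of two ways.

A *poll* uses $n=\lceil128L^2bd/\varepsilon_s^2\rceil$ and two fixed active actions $x^+,x^-$. For each $l\le n$ there is one round in which agent $i$ proposes $x^+$ with probability $\frac12+\tilde r_l^i/(4\sqrt L)$, and $x^-$ otherwise. Let $y_l=\pm2\sqrt L$ according to which is played, and put $\hat r_s(x)=\sum_l\alpha_l(x)y_l$.

A *census* uses $n=2d+\lceil32Lbd/(N\varepsilon_s^2)\rceil$. Fix a basis of maximum volume in $\mathcal D_s$. Every active action has coefficients in $[-1,1]$ in this basis [15]. For each basis vector $z$, agent $i$ computes $\sum_l\alpha_l(z)\tilde r_l^i$ and rounds it to an $L$-bit uniform grid on $[-\sqrt{8dL},\sqrt{8dL}]$. The next lemma makes the averages of the rounded values public. Their linear extension is $\hat r_s$.

**Lemma 3.2.** *Suppose each agent holds $Ld'$ bits. The number of ones in each bit position can be made public in $\tau\le2L^2T_0$ rounds, using only active actions. If $k\ge4N^2$, one can also ensure $\tau\le5L^2dN/b$. The procedure consists of blocks of $LN$ rounds, and it is correct if every agent is selected in every block.*

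*Proof.* Fix a default action. In the acknowledged model, use one block per bit position. An agent whose bit is one proposes a second action until it has been selected once. All other proposals are the default. The number of times the second action is played is the required count.

In the blind model, divide the agents into batches of at most $k-1$, and use one block per batch and bit position. Each member of the batch owns a non-default action, which it proposes throughout the block if its bit is one. All other proposals are the default. Since $d'\le2(k-1)$, this takes $L^2Nd'\lceil N/(k-1)\rceil\le2L^2(N^2+dN)$ rounds.

If $k\ge4N^2$, we can instead give the agents disjoint sets of at least $\sqrt k$ actions each. One block then conveys $\lfloor b/2\rfloor\ge b/4$ bits from every agent, so $\lceil4Ld/b\rceil\le5Ld/b$ blocks suffice. We use the shorter procedure. ∎

> **Algorithm 1: Poll–Census Elimination**
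>
> For $s=1,2,\dots$, until round $T$:
> 1. If $|\mathcal D_s|=1$, propose its element in all remaining rounds.
> 2. Choose a poll or a census, whichever gives the shorter episode.
> 3. Run the exploration and signaling phases to obtain $\hat r_s$.
> 4. Set $\mathcal D_{s+1}=\{x\in\mathcal D_s:\hat r_s(x)\ge\max_{x'\in\mathcal D_s}\hat r_s(x')-2\varepsilon_s\}$.

The estimates are functions of the played actions, with missing bits read as zero. The agents therefore always agree on $\mathcal D_s$.

## IV. Regret Analysis

We first state the guarantees of the algorithm, and then the lower bounds. Assumptions 1 and 2 are in force throughout.

**Theorem 4.1.** *With probability at least $1-1/T$, every completed episode $s$ satisfies $|\hat r_s(x)-\langle x,\mu\rangle|\le\varepsilon_s$ for all $x\in\mathcal D_s$.*

**Theorem 4.2.** *In both models, for every compact $\mathcal D$, Algorithm 1 satisfies*
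$$\mathbb ER(T)\le CL^4\Big(d\sqrt{T/N}+d\sqrt N+\sqrt{d\min\{T,T_0\}}\Big).$$
*If $|\mathcal D|\le2^L$, it satisfies $\mathbb ER(T)\le CL^4\big(\sqrt{dT/N}+\sqrt{d\min\{T,T_0\}}\big)$.*

**Theorem 4.3.** *In both models,*
$$R^*(\mathcal B_d)\ge c\sqrt{dT/N}+cL^{-14}\sqrt{d\min\{T,T_0\}}.$$
*If $NT\ge d^2$, then also $R^*([-1,1]^d)\ge cd\sqrt{T/N}$.*

Together these theorems give the minimax rates.

**Corollary 4.4.** *In both models,*
$$R^*(\mathcal B_d)=\tilde\Theta\Big(\sqrt{dT/N}+\sqrt{d\min\{T,T_0\}}\Big).$$
*For $T\ge\max\{dN,d^2/N\}$,*
$$\sup_{\mathcal D\subset\mathbb R^d}R^*(\mathcal D)=\tilde\Theta\Big(d\sqrt{T/N}+\sqrt{d\min\{T,T_0\}}\Big).$$

**Remark 4.1.** For $d\le N$ arms in the blind model, there are three regimes.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le N^2$ | $\sqrt{dT}$, the single-agent rate |
| $N^2\le T\le N^3$ | $N\sqrt d$ |
| $T\ge N^3$ | $\sqrt{dT/N}$, the centralized rate |

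A private acknowledgment lowers the plateau from $N\sqrt d$ to $d\sqrt N$.

**Remark 4.2.** The second term of Theorem 4.3 is not caused by reward noise. For $N\ge L^2$, its proof applies even if each agent is told its own parameter.

The threshold also occurs in pure estimation, where the number of symbols can differ from the dimension.

**Theorem 4.5.** *Let agent $i$ hold $X_i\in\{\pm1\}^d$, and consider $T$ rounds of blind proposals from an alphabet of $K\ge2$ symbols. Suppose $dN\le T\le dN^2/(KL^7)$. For every protocol and every estimator $\hat\mu$ based on the selected symbols and the shared randomness, some input satisfies*
$$\frac1d\,\mathbb E\Big\|\hat\mu-\frac1N\sum_iX_i\Big\|^2\ge\frac{d}{8L^7T}.$$

Polling each coordinate separately has error at most $2d/T$. The blind procedure of Lemma 3.2 recovers all inputs with high probability in $LdN\lceil N/(K-1)\rceil$ rounds. Thus, up to logarithmic factors, simple polling is optimal until there is time to learn every input.

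We prove the upper bounds here and the lower bounds in Section V.

*Proof of Theorem 4.1.* A completed episode has length at least $1/(N\varepsilon_s^2)$. Hence $\varepsilon_s\ge(NT)^{-1/2}$, and there are at most $L$ episodes. Except with probability $2NTe^{-L}$, no reward is clipped and every agent is selected in every completed census block.

On this event, the error at $x$ has two parts. The reward noise contributes a sub-Gaussian term with variance proxy $2d/(nN)$, by Lemma 3.1. In a poll, $y_l$ has conditional mean $\frac1N\sum_i\tilde r_l^i$, so voting contributes a sub-Gaussian term with variance proxy $8dL/n$. In a census, rounding contributes at most $2d\sqrt{8dL}\,2^{-L}\le\varepsilon_s/2$. By the choice of $n$, each sub-Gaussian term exceeds $\varepsilon_s/2$ in absolute value with probability at most $2e^{-2Lb}$. A union bound over the $2^b$ active actions and the episodes completes the proof. ∎

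*Proof of Theorem 4.2.* On the event of Theorem 4.1, the best action of $\mathcal D_1$ is never eliminated, and every action in $\mathcal D_s$ is within $8\varepsilon_s$ of it. The length of episode $s$ is at most
$$\min\Big\{T,\ \frac{CL^2bd}{\varepsilon_s^2},\ 3d+\frac{32Lbd}{N\varepsilon_s^2}+\tau\Big\}.$$
We use $\min\{u,v+w\}\le\min\{u,v\}+\min\{u,w\}$ and $\varepsilon\min\{u,v/\varepsilon^2\}\le\sqrt{uv}$. The regret of the episode is then at most
$$C\Big(d+\sqrt{LbdT/N}+L\sqrt{bd\min\{T,\tau\}}\Big).$$
If $b\le L$, Lemma 3.2 bounds this by $CL^3(\sqrt{dT/N}+\sqrt{d\min\{T,T_0\}})$. If $b>L$, then $k\ge4N^2$. In that case $b\tau\le5L^2dN$ and $b\le Ld$ give the bound $CL^3(d\sqrt{T/N}+d\sqrt N)$. There are at most $L$ episodes. The discretization and the failure event add at most $3$. ∎

## V. Proof of the Lower Bounds

The argument for the blind model has three parts. We first show that a noisy count reveals little about the sum of the inputs, even when all $d$ coordinates are taken together. We then simulate blind proposals by noisy counts. Finally, we hide a good arm in the parameters of a random set of agents who do not know that they belong to it.

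### A. An inequality for noisy counts

We begin with a version of the level-one inequality that holds for arbitrary distributions on the cube. The use of entropy follows [16].

**Lemma 5.1.** *Let $w$ have any distribution $\nu$ on $\{\pm1\}^d$, and let $u=u(w)\in\{0,1\}$ have mean $\pi$. Define $\Gamma(w)\in\mathbb R^d$ by $\Gamma_j(w)=\operatorname{Cov}_\nu(w_j,u\mid w_{<j})$. Then*
$$\mathbb E_\nu\|\Gamma(w)\|\le\sqrt2\,(L\pi+e^{-L}).$$

*Proof.* Assume $\pi>0$, and let $\pi_j=\mathbb E[u\mid w_{<j}]$. Then $\Gamma_j=\pi_j\delta_j$, where
$$\delta_j=\mathbb E[w_j\mid w_{<j},u=1]-\mathbb E[w_j\mid w_{<j}],$$
with $\delta_j=0$ if $\pi_j=0$. Pinsker's inequality and the chain rule give
$$\mathbb E\sum_j\pi_j\delta_j^2=\pi\,\mathbb E\Big[\sum_j\delta_j^2\Bigm|u=1\Big]\le2\pi\,\mathrm{KL}\big(\nu(\cdot\mid u=1)\,\|\,\nu\big)=2\pi\log\frac1\pi .$$
The sequence $(\pi_j)$ is a martingale in $[0,1]$ with mean $\pi$. Integrating Doob's maximal inequality gives $\mathbb E\max_j\pi_j\le\pi\log(e/\pi)$. Since $\|\Gamma\|^2\le(\max_j\pi_j)\sum_j\pi_j\delta_j^2$, Cauchy–Schwarz yields $\mathbb E\|\Gamma\|\le\sqrt2\,\pi\log(e/\pi)$. The concave function $\pi\log(e/\pi)$ lies below its tangent $L\pi+e^{-L}$ at $e^{-L}$. ∎

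We also use the Gaussian hypercontractive inequalities of Nelson [17] and Borell [18]. Let $V,V'$ be jointly Gaussian standard vectors with cross-covariance $\kappa I$, where $|\kappa|\le\rho<1$. For nonnegative $g,g'$,
$$\|g\|_{1-\rho}\|g'\|_{1-\rho}\le\mathbb E_\kappa[g(V)g'(V')]\le\|g\|_{1+\rho}\|g'\|_{1+\rho}.$$
If $g,g'$ take values in $[0,1]$, the left side is at least $(\mathbb Eg\,\mathbb Eg')^{1/(1-\rho)}$ and the right side is at most $(\mathbb Eg\,\mathbb Eg')^{1/(1+\rho)}$. Hence $\mathbb E_\kappa[gg']\le(\mathbb E_{-\rho}[gg'])^{1-2\rho}$. Take $\rho=1/L$ and use $z^{1-2/L}\le e^2(z+e^{-L})$. This gives
$$\mathbb E_\kappa[gg']\le e^2\big(\mathbb E_{-1/L}[gg']+e^{-L}\big)\qquad\text{for }|\kappa|\le1/L.\tag{1}$$

In a *counting protocol*, $m$ players hold independent uniform inputs $X_i\in\{\pm1\}^d$. An analyst holds randomness $\omega$ independent of the inputs. At step $q=1,\dots,Q$, the analyst uses $\omega$ and the earlier answers to choose predicates $u_{qi}:\{\pm1\}^d\to\{0,1\}$ and a noise level $\sigma_q\ge1/B$. The answer is
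$$Y_q=n_q+\sigma_q\gamma_q,\qquad n_q=\sum_{i=1}^mu_{qi}(X_i),$$
where the $\gamma_q$ are fresh standard Gaussians. We call $\sum_q(n_q/\sigma_q)^2$ the *cost* of the protocol.

**Lemma 5.2.** *Every counting protocol satisfies*
$$\mathbb E\Big\|\mathbb E\Big[\sum_iX_i\Bigm|\omega,Y\Big]\Big\|^2\le15L^2\,\mathbb E\sum_q\Big(\frac{n_q}{\sigma_q}\Big)^2+CLdQm^2B^2e^{-L}.$$

The left side sums over all $d$ coordinates, whereas the main term on the right has no factor $d$.

*Proof.* Write $f_{qi}(w)=u_{qi}(w)/\sigma_q$ and $F_{qi}=f_{qi}(X_i)$.

*Step 1: a separate observation for each player.* Take independent standard Gaussians $V_{qi}$, which the analyst never sees, and define
$$\gamma_{qi}=\frac{\gamma_q+\sqrt L\,V_{qi}}{L+1},\qquad O_{qi}=F_{qi}+\gamma_{qi}.$$
The variable $\gamma_{qi}$ has variance $1/(L+1)$ and is independent of $\gamma_q-\gamma_{qi}$. Moreover,
$$Y_q/\sigma_q-O_{qi}=\sum_{i'\ne i}F_{qi'}+(\gamma_q-\gamma_{qi}).$$
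Multiplying the conditional densities over $q$ shows that the law of $X_i$ given $(\omega,X_{-i},Y,O_{\cdot i})$ is
$$\nu_i(w)\propto\exp\Big(-\frac{L+1}2\sum_q\big(O_{qi}-f_{qi}(w)\big)^2\Big).\tag{2}$$
Define $h_i\in\mathbb R^d$ by $h_{ij}=\mathbb E_{\nu_i}[w_j\mid w_{<j}=X_{i,<j}]$. The tower property gives $\mathbb E[h_i\mid\omega,Y]=\mathbb E[X_i\mid\omega,Y]$. By Jensen's inequality, it suffices to bound $\sum_{i,i'}\mathbb E\langle h_i,h_{i'}\rangle$.

*Step 2: diagonal terms.* Pinsker's inequality and the chain rule give
$$\mathbb E\|h_i\|^2\le2I(X_i;Y,O_{\cdot i}\mid\omega,X_{-i})\le(L+1)\sum_q\mathbb EF_{qi}^2.\tag{3}$$
For the second inequality, bound the mutual information by the expected divergence from the process in which player $i$ always contributes zero. Step $q$ adds $(L+1)\mathbb EF_{qi}^2/2$ to this divergence.

*Step 3: a correlation at which two players decouple.* Fix $i\ne i'$. Let $\mathbb E_\kappa$ denote expectation when $V_{qi}$ and $V_{qi'}$ have correlation $\kappa$ for every $q$. Everything else, including formula (2), is unchanged. The law of $(\omega,X,Y)$ does not depend on $\kappa$. We need to bound $\Phi(0)$, where $\Phi(\kappa)=\mathbb E_\kappa\langle h_i,h_{i'}\rangle$.

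At $\kappa=-1/L$, the three Gaussians $\gamma_{qi}$, $\gamma_{qi'}$ and $\gamma_q-\gamma_{qi}-\gamma_{qi'}$ are uncorrelated, hence independent. Condition on $\omega,Y,O_{\cdot i},O_{\cdot i'}$ and the inputs of all other players. As in Step 1, the pair $(X_i,X_{i'})$ then has law $\nu_i\otimes\nu_{i'}$. Conditioning further on the first $j-1$ coordinates of both inputs, we obtain
$$\Phi(-1/L)=\sum_j\mathbb E[X_{ij}X_{i'j}]=0.\tag{4}$$

Define $\Gamma_{qi}\in\mathbb R^d$ by
$$\Gamma_{qij}=\operatorname{Cov}_{\nu_i}\big(w_j,f_{qi}(w)\mid w_{<j}=X_{i,<j}\big).$$
Note that $\|\Gamma_{qi}\|\le B\sqrt d$. Let $\pi,\pi'$ be the means of $u_{qi},u_{qi'}$ under $\nu_i,\nu_{i'}$. The same product structure gives $\mathbb E_{-1/L}[\pi\pi'/\sigma_q^2]=\mathbb E[F_{qi}F_{qi'}]$. Applying Lemma 5.1 to each factor yields
$$\mathbb E_{-1/L}\big[\|\Gamma_{qi}\|\|\Gamma_{qi'}\|\big]\le2L^2\,\mathbb E[F_{qi}F_{qi'}]+CLB^2e^{-L}.\tag{5}$$

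*Step 4: interpolation.* Condition on $(\omega,X,\gamma_1,\dots,\gamma_Q)$. This fixes all the adaptively chosen queries. Now $h_i$ is a smooth function of $V_{\cdot i}$ with bounded derivatives, and (2) gives $\partial h_i/\partial V_{qi}=\sqrt L\,\Gamma_{qi}$. Gaussian integration by parts, followed by averaging over the conditioning, gives
$$\Phi'(\kappa)=L\sum_q\mathbb E_\kappa\langle\Gamma_{qi},\Gamma_{qi'}\rangle.$$
Under the same conditioning, apply (1) to $g=\|\Gamma_{qi}\|/(B\sqrt d)$ and $g'=\|\Gamma_{qi'}\|/(B\sqrt d)$. Average and use (5). For $-1/L\le\kappa\le0$, we get
$$\mathbb E_\kappa\langle\Gamma_{qi},\Gamma_{qi'}\rangle\le15L^2\,\mathbb E[F_{qi}F_{qi'}]+CLdB^2e^{-L}.$$
Integrating over this interval and using (4),
$$\Phi(0)\le15L^2\sum_q\mathbb E[F_{qi}F_{qi'}]+CLdQB^2e^{-L}.$$
Sum over ordered pairs and add (3). Since $\sum_{i,i'}F_{qi}F_{qi'}=(n_q/\sigma_q)^2$, the lemma follows. ∎

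### B. From blind proposals to noisy counts

Consider $H\le T$ rounds of blind proposals over $K$ symbols. Agent $i$ holds $X_i\in\{\pm1\}^d$, and all agents see a variable $Z$. Each proposal is a function of the agent's input, $Z$, the earlier selected symbols, and randomness $\omega$. Private coins are included in $\omega$. Let $A$ be a random set of $M$ agents, and let $\omega$ be independent of $(A,X,Z)$.

We call $A$ *hidden* if, with probability at least $1-e^{-L}$ over $(X,Z)$,
$$\mathbb P(I\subset A\mid X,Z)\le(2M/N)^{|I|}\qquad\text{for all }|I|\le L.\tag{6}$$

**Lemma 5.3.** *Suppose that $A$ is hidden, $K\le M\le N/24$ and $KL\le N$. There is a simulator that knows $(A,Z,X_{A^c},\omega)$ and accesses $X_A$ only through $10LH$ noisy counts, each with $\sigma\ge1/(4\sqrt L)$. It has the following properties.*

1. *Its output can be coupled with the real sequence of symbols, using the same $(A,X,Z,\omega)$, so that the two differ with overall probability at most $e^{-L/2}$.*
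2. *Its expected cost is at most $CL^4HM^2/N^2$.*

*Proof.* In a given round, let $a_y$ and $b_y$ count the agents inside and outside $A$ who propose $y$, and let $n_y=a_y+b_y$. The simulator knows $b_y$. It sets
$$E_y=5(b_y+L),\qquad\sigma_y=\frac{b_y+1}{4\sqrt L},$$
and makes $10L$ independent trials. In each trial it draws $y$ with probability proportional to $E_y$ and queries $a_y$ at noise level $\sigma_y$. It rounds the answer to the nearest integer and adds $b_y$, obtaining $\hat n_y$. It accepts with probability $\hat n_y/E_y$, clipped to $[0,1]$. It outputs the first accepted symbol, or an arbitrary symbol if there is none.

*Accuracy in one round.* Call the round *balanced* if $n_y\le4b_y+2L$ for all $y$. In such a round, condition on every trial having $|\gamma|<2\sqrt L$, which fails with probability at most $e^{-L}$. Then $\hat n_y-n_y$ is symmetric and has absolute value at most $b_y$. Hence $0\le\hat n_y\le E_y$, and a trial draws and accepts $y$ with probability exactly $n_y/\sum_zE_z$.

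Since $\sum_zE_z\le10N$, all trials reject with probability at most $e^{-L}$. In a balanced round, the output is therefore within $2e^{-L}$ in total variation of the correct law $n_y/N$.

*Balance.* In the real run, $A$ is independent of $\omega$ and the history given $(X,Z)$. Condition on $X,Z,\omega$ and the history, and suppose (6) holds. The supporters of each symbol are now fixed, so
$$\mathbb E\binom{a_y}{l}\le\Big(\frac{2M}N\Big)^l\binom{n_y}l\qquad\text{for }l\le L.\tag{7}$$
If $y$ violates balance, then $n_y>2L$ and $a_y>3n_y/4$, which imply $\binom{a_y}L\ge4^{-L}\binom{n_y}L$. By (7), this has probability at most $(8M/N)^L\le e^{-L}$. Coupling the runs round by round gives a total failure probability of at most $(1+HK+2H)e^{-L}\le e^{-L/2}$.

*Cost.* We have $E_y/\sum_zE_z\le2L(b_y+1)/N$. In a balanced round, we also have $n_y\le2L(b_y+1)$. The expected cost of the trials of such a round is thus at most
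$$\frac{CL^4}N\sum_{y:\,n_y>0}\frac{a_y^2}{n_y}.$$
In the real run, (7) with $l=1,2$ bounds the conditional expectation of this sum by $2MK/N+4M^2/N\le6M^2/N$. The total cost never exceeds $160L^2HN^2$. Hence the events where (6), balance or the coupling fails contribute at most $N^{-2}$. ∎

*Proof of Theorem 4.5.* Take uniform inputs, constant $Z$, and $M=\lfloor dN^2/(L^7T)\rfloor$, so that $K\le M\le N/L^7$. Let $A$ be a uniform $M$-set independent of $X$. It is hidden.

Given the simulator's initial data, $X_A$ is uniform, and $\sum_{i\in A}X_i$ has total variance $Md$. By Lemmas 5.2 and 5.3, the queries reduce this variance in expectation by at most $CL^6TM^2/N^2\le Md/2$. On the simulated sequence, therefore,
$$\mathbb E\Big\|N\hat\mu-\sum_iX_i\Big\|^2\ge Md/2.$$
We may assume $\hat\mu\in[-1,1]^d$. The coupling then gives the lower bound $Md/4$ on the real sequence. Dividing by $dN^2$ proves the theorem. ∎

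### C. Detecting a biased coordinate

A good arm must exceed the other arms by more than one standard deviation, and a variance bound alone does not control a shift of this size. We will divide the shift among groups of agents and combine the groups with the next lemma.

**Lemma 5.4.** *For $j=1,\dots,d$, let $\mathbb P_j$ have density $\prod_g\Lambda_{gj}$ with respect to $\mathbb P_0$. Suppose that under $\mathbb P_0$, for each $j$, the factors $\Lambda_{gj}$ have mean one, are independent, and are also conditionally independent given a $\sigma$-field $\mathcal F$. Put $\Delta_{gj}=\mathbb E_0[\Lambda_{gj}\mid\mathcal F]-1$, and assume*
$$\frac1d\sum_{j,g}\mathbb E_0\Delta_{gj}^2\le\frac1{200}.\tag{8}$$
*For an $\mathcal F$-measurable sequence of actions in $\mathcal B_d$, let $\varphi_j$ be the fraction that differ from $e_j$. Then $\mathbb E_j\varphi_j\ge1/5$ for some $j$.*

*Proof.* On $\mathcal F$, the density of $\mathbb P_j$ is $\prod_g(1+\Delta_{gj})$. For $g\ne g'$, the two independence assumptions give
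$$\mathbb E_0[\Delta_{gj}\Delta_{g'j}]=\mathbb E_0[(\Lambda_{gj}-1)(\Lambda_{g'j}-1)]=0.$$
By the inequalities of Chebyshev and Markov, both $|\sum_g\Delta_{gj}|\le\frac14$ and $\sum_g\Delta_{gj}^2\le\frac14$ hold except with $\mathbb P_0$-probability $20\sum_g\mathbb E_0\Delta_{gj}^2$. When they hold, the density is at least $\frac12$, because $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Since $\frac1d\sum_j\varphi_j\ge\frac12$, we get $\frac1d\sum_j\mathbb E_j\varphi_j\ge\frac12(\frac12-\frac1{10})$. ∎

### D. Proof of Theorem 4.3

**Centralized terms.** Take identical parameters and standard Gaussian noise. The average reward is a sufficient statistic and has variance $1/N$. After scaling by $N^{-1/2}$, Theorems 15.2 and 24.1 of [2] give regret $c\sqrt{dT/N}$ on $\mathcal B_d$ and $cd\sqrt{T/N}$ on $[-1,1]^d$. The latter uses parameters in $\{\pm(NT)^{-1/2}\}^d$, which satisfy Assumption 2 when $NT\ge d^2$.

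It remains to prove $R^*(\mathcal B_d)\ge cL^{-14}\sqrt{d\min\{T,T_0\}}$. If $N<L^2$, this follows from the centralized bound. Assume $N\ge L^2$, and count only the regret of the first
$$H=\Big\lceil\frac{\min\{T,T_0\}}{4L^{14}}\Big\rceil$$
rounds. Either $H\le dN/L^2$, or the model is blind and $dN/L^2<H\le N^2/L^{14}$. In both cases we use standard Gaussian reward noise, and put all this noise and all coins of the protocol into $\omega$.

**Case 1: $H\le dN/L^2$.** Let $\theta^i=X_i$ and $\eta^2=\min\{1,d/(LH)\}$. Under $\mathbb P_0$, the inputs are independent and uniform on $\{\pm1\}^d$. Let $\mathbb P_j$ have density $\prod_i(1+\eta X_{ij})$.

Let $\mathcal F$ be generated by $\omega$, the identities of the selected agents, and the $H$ actions. Given $\omega$ and the identities, the inputs consistent with an action sequence form a product set. So the $X_i$ are conditionally independent given $\mathcal F$. By Pinsker's inequality,
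$$\sum_{i,j}\mathbb E_0\big(\mathbb E_0[X_{ij}\mid\mathcal F]\big)^2\le2I(X;\mathcal F)\le2H\log d.$$
With one group per agent, the left side of (8) is at most $2(\log d)/L\le1/200$.

Since $N\eta^2\ge L$, Hoeffding's inequality shows that under $\mathbb P_j$, arm $j$ beats every other arm by $\eta/2$, except with probability $de^{-L/32}$. Lemma 5.4 now gives expected regret at least
$$cH\eta=c\min\{H,\sqrt{dH/L}\}\ge cL^{-14}\sqrt{d\min\{T,T_0\}},$$
where we used $\min\{T,T_0\}\ge d$.

**Case 2: blind model, $dN/L^2<H\le N^2/L^{14}$.** Set
$$m=\Big\lfloor\frac{dN^2}{L^{14}H}\Big\rfloor,\qquad G=L^3,\qquad M=Gm,\qquad\eta^2=\frac L{4M}.$$
Then $L^3d\le M\le N/L^9$.

*The instances.* Under $\mathbb P_0$, draw independently uniform inputs $X_i\in\{\pm1\}^d$, a uniform $M$-set $A$, and $\zeta\sim\mathcal N(0,I_d)$. Put
$$Z=\sum_{i\notin A}X_i+\sqrt M\,\zeta,\qquad\theta^i=\tfrac12\big(X_i-\operatorname{clip}(Z/N)\big),$$
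where each coordinate is clipped to $[-1,1]$. Assumption 2 holds. Every proposal is a function of $X_i,Z,\omega$ and the earlier actions, as Section V-B requires.

Divide $A$, in increasing order, into groups $A_1,\dots,A_G$ of size $m$. Let $\mathbb P_j$ have density $\prod_g\Lambda_{gj}$, where
$$\Lambda_{gj}=\prod_{i\in A_g}(1+\eta X_{ij}).$$

If $\|\zeta\|_\infty\le\sqrt M$, no clipping occurs, and $2N\mu=\sum_{i\in A}X_i-\sqrt M\zeta$. Under $\mathbb P_j$, the right side has mean $M\eta e_j$, and its centered coordinates are sub-Gaussian with variance proxy $2M$. Except with probability $Cde^{-cL}$, there is no clipping and every coordinate is within $M\eta/4$ of its mean. On this event, arm $j$ beats every other arm by at least
$$\frac{M\eta}{4N}=\frac{\sqrt{LM}}{8N}\ge cL^{-5}\sqrt{d/H}.\tag{9}$$

*The set $A$ is hidden under $\mathbb P_0$.* We use the moment calculation familiar from the Gaussian mechanism in differential privacy [19]. Fix $X$ and a set $I$ of size $l$, with $1\le l\le L$. Let $p$ and $p_I$ be the densities of $Z$ without and with conditioning on $I\subset A$. Bayes' rule gives
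$$\mathbb P_0(I\subset A\mid X,Z)\le(M/N)^l\,p_I(Z)/p(Z).$$

A uniform $M$-set can be changed into a uniform $M$-set containing $I$ by at most $l$ swaps. Thus $p$ and $p_I$ are Gaussian mixtures whose components have covariance $MI_d$ and whose centers can be coupled within distance $2l\sqrt d$. For $r=4L$, the function $(u,v)\mapsto u^rv^{1-r}$ is jointly convex, so
$$\int p_I^{\,r}p^{1-r}\le\exp\Big(\frac{r^2(2l\sqrt d)^2}{2M}\Big)\le e^{32l}.$$
By Markov's inequality, $p_I(Z)/p(Z)>2^l$ has probability at most $2^{-4Ll}e^{32l}\le e^{-2Ll}$. A union bound over $I$ proves that (6) holds with probability at least $1-e^{-L}$.

*Separating the groups.* Run the simulator of Lemma 5.3 with $K=d$. Implement each query of noise level $\sigma$ by querying every group separately at noise level $\sigma/\sqrt G$ and adding the answers. This does not change the law of the output. The costs of the groups sum to at most $G$ times the original cost.

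Let $\mathcal F$ be generated by the simulator's initial data, its coins and all group answers. Under $\mathbb P_0$, the inputs $X_A$ are uniform given the initial data. The likelihood of the answers is a product of one factor per group. Hence the groups are conditionally independent given $\mathcal F$.

Put $S_g=\sum_{i\in A_g}X_i$. Apply Lemma 5.2 to group $g$, with $B=4L^2$. Here the analyst's randomness consists of the initial data, the coins, and the inputs and query noises of the other groups. Together with the answers of group $g$, this determines $\mathcal F$. Jensen's inequality and Lemma 5.3 therefore give
$$\sum_g\mathbb E_0\big\|\mathbb E_0[S_g\mid\mathcal F]\big\|^2\le CL^2\cdot G\cdot L^4\frac{HM^2}{N^2}=CL^9\frac{HM^2}{N^2}.\tag{10}$$
The additive errors from Lemma 5.2 total at most $N^{-2}$ and have been absorbed.

*Completing the bound.* By orthogonality of the monomials in $X$,
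$$\mathbb E_0(\Lambda_{gj}-1-\eta S_{gj})^2=(1+\eta^2)^m-1-m\eta^2\le(m\eta^2)^2=\frac1{16L^4}.$$
Combining this with (10) and $M\le dN^2/(L^{11}H)$ gives
$$\frac1d\sum_{j,g}\mathbb E_0\Delta_{gj}^2\le CL^{10}\frac{HM}{dN^2}+\frac1{8L}\le\frac CL\le\frac1{200}.$$
By Lemma 5.4, there is a $j$ for which the simulated actions satisfy $\mathbb E_j\varphi_j\ge1/5$.

Under $\mathbb P_j$, couple the real and simulated runs by the same conditional law given $(A,X,Z,\omega)$ as under $\mathbb P_0$. The density of $\mathbb P_j$ has second moment $(1+\eta^2)^M\le e^{L/4}$. By Cauchy–Schwarz, the runs differ with probability at most $(e^{L/4}e^{-L/2})^{1/2}=e^{-L/8}$. Together with (9), this shows that the expected regret of the real run is at least
$$\Big(\frac15-e^{-L/8}-Cde^{-cL}\Big)\,H\cdot cL^{-5}\sqrt{d/H}\ \ge\ cL^{-12}\sqrt{d\min\{T,T_0\}}.$$
In both cases, $\mathbb P_j$ is a distribution over admissible instances, so some instance attains the bound. ∎

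## VI. Conclusion

We determined the minimax regret of collaborative linear bandits without messages, up to logarithmic factors. The played actions carry enough information to attain the centralized rate. The additive price is $d\sqrt N$ when the selected agent is notified, and $N\sqrt d+d\sqrt N$ when it is not. The lower bound for the second case comes from an inequality for noisy counts that does not require the inputs to remain independent given the transcript.

We have not optimized the logarithmic factors or the running time on large action sets. It also remains open to find the price for each individual action set, which should depend on how many nearly optimal actions are available as signals.
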